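# The price of singular weights in Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## 1: Problem

Let $Y$ be a real $n\times m$ data matrix, and fix a rank $p$ with $1\le p<\min(n,m)$. For positive semidefinite $A$, De Leeuw (1985) minimizes
$$\operatorname{tr}\,(X-Y)A(X-Y)'$$
over the matrices $X$ of rank at most $p$ that agree with $Y$ on the null space of $A$. This null space holds the error-free variables of an errors-in-variables model. He decides when the minimum $\sigma_*$ is finite, and he computes it.

We ask how far the existence result can be made quantitative. Is $\sigma_*$ bounded by a multiple of the loss $\tau$ of ordinary principal component analysis? As it stands it is not: $Y=\operatorname{diag}(1,\delta)$, $A=\operatorname{diag}(1,0)$ and $p=1$ give $\sigma_*=1$ and $\tau=\delta^2$ for $0<\delta<1$. But here the wrong variable has been kept exact. We therefore allow the rows and columns of $Y$ to be reordered and reflected first. The *price* of the weights is the least $\pi$ such that $\sigma_*\le\pi\tau$ can then be achieved for every $Y$. The definition also applies if each cell has its own error variance $w_{ij}$, with $w_{ij}=0$ for a cell that must be reproduced exactly.

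Some prices are known under other names. For $p$ exact columns, with unit weights elsewhere, the price is $p+1$ (Deshpande et al., 2006). For $p$ exact rows and $p$ exact columns it is $(p+1)^2$ (Zamarashkin and Osinsky, 2018; for sharpness see Epperly et al., 2026). The proof of Osinsky (2023) also contains the upper bound $(p+1)/(p+1-t)$ for $t$ exact columns. These results concern whole rows and columns, for which the minimum comes from a singular value decomposition (Golub et al., 1987; Demmel, 1987). They do not cover a general weight matrix or scattered exact cells.

This note gives bounds for both cases, and examples showing where the bounds cannot be improved. There are three main results.

- If $A$ has nullity $t\le p$, its price is at most an explicit ratio of two symmetric means of the eigenvalues of $A^+$. This ratio is asymptotically the true price of every $A$, provided that $n\ge m$, that $(p-t)/m$ stays away from zero, that $(m-p)/\log m\to\infty$, and that the nonzero eigenvalues of $A$ have bounded ratios (theorems 3 and 4).
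- A pattern of cell variances has a finite price if and only if its exact cells can be covered by $p$ rows together with $p$ columns (theorem 2).
- For a single linear relation, i.e. $m=p+1$, we bound the price of every pattern. If also $n=p+1$, the price equals the reciprocal of the average variance, however the variances are arranged (theorems 7 and 8).

## 2: Notation

Put $q=p+1$ and $k=m-p$. We use $\langle M,Z\rangle=\operatorname{tr}M'Z$ and the corresponding norm. For a positive semidefinite operator $\Sigma$ on a space of vectors or matrices, let
$$\ell(z,\Sigma)=\sup_y\ \{2\langle y,z\rangle-\langle y,\Sigma y\rangle\}.$$
This is $\langle z,\Sigma^+z\rangle$ if $z$ is in the range of $\Sigma$, and $+\infty$ otherwise. It is lower semicontinuous in $(z,\Sigma)$ and nonincreasing in $\Sigma$. If it is finite, then $\|z\|^2\le\lambda_{\max}(\Sigma)\,\ell(z,\Sigma)$ and
$$\langle y,z\rangle^2\le\langle y,\Sigma y\rangle\,\ell(z,\Sigma).\tag{1}$$
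The supremum of a sum is at most the sum of the suprema, so for $a_i>0$ and real $\theta_i$
$$\ell\Big(\sum\theta_iz_i,\ \sum a_i\Sigma_i\Big)\le\sum\frac{\theta_i^2}{a_i}\,\ell(z_i,\Sigma_i).\tag{2}$$

We need two kinds of operators on $n\times m$ matrices. A *weight matrix* $A$ gives $\Sigma Z=Z\Omega$, with $\Omega=A^+$. This is De Leeuw's problem. A *variance pattern* $W=(w_{ij})$, with $w_{ij}\ge0$, gives $\Sigma Z=(w_{ij}z_{ij})$. In both cases let
$$\sigma_*(Y,\Sigma)=\inf\{\ell(Y-X,\Sigma)\mid\operatorname{rank}(X)\le p\}.$$
By the properties of $\ell$ just listed, a finite infimum is attained. We write $\tau=\sigma_*(Y,I)$.

Instead of rearranging the data we may rearrange the weights. A *placement* of $\Omega$ is a matrix $\tilde\Omega=Q\Omega Q'$, with $Q$ one of the $2^mm!$ signed permutation matrices. A placement $\tilde W$ of $W$ is obtained by permuting rows and columns; signs play no role here. If $\tilde\Sigma$ runs through the corresponding operators, the price is
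$$\pi=\sup_{\operatorname{rank}(Y)>p}\ \min_{\tilde\Sigma}\ \sigma_*(Y,\tilde\Sigma)/\tau .$$
We write it as $\pi(A)$ or $\pi(W)$.

## 3: Existence

All our lower bounds come from data of the form $Z+\delta E$, with $\delta$ small.

**Theorem 1:** Let $Z$ and $E$ be $n\times m$, with $\operatorname{rank}(Z)=p$. Suppose that for every placement $\tilde\Sigma$ there is an $M$ with $M'Z=0$, $MZ'=0$, $\langle M,E\rangle\ne0$, and
$$\langle M,E\rangle^2\ge c\,\|E\|^2\langle M,\tilde\Sigma M\rangle .$$
Then $\pi\ge c$.

**Proof:** First suppose that $\operatorname{rank}(Z+\delta D)\le p$ along a sequence $\delta\to0$, where $D=D(\delta)$ stays bounded. We claim that $\langle M,D\rangle\to0$. Choose orthonormal bases in which $Z=\operatorname{diag}(Z_1,0)$, with $Z_1$ nonsingular of order $p$. Then $M$ vanishes outside the lower right block. The Schur complement in $Z+\delta D$ is zero, so
$$D_{22}=\delta D_{21}(Z_1+\delta D_{11})^{-1}D_{12}\to0,$$
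which proves the claim.

Taking $D=E$ shows that $Y=Z+\delta E$ has rank larger than $p$ for all small $\delta>0$. Also $\tau\le\delta^2\|E\|^2$. We may assume that $\pi$ is finite. Along some sequence $\delta\to0$ one fixed placement then satisfies $\sigma_*\le\pi\delta^2\|E\|^2$. Write the minimizers as $Z+\delta D$. Then $\ell(E-D,\tilde\Sigma)\le\pi\|E\|^2$, so $D$ is bounded. By the claim and (1),
$$0<\langle M,E\rangle^2=\lim\,\langle M,E-D\rangle^2\le\pi\|E\|^2\langle M,\tilde\Sigma M\rangle .$$
Hence $\langle M,\tilde\Sigma M\rangle>0$ and $\pi\ge c$. Q.E.D.

**Theorem 2:** a: $\pi(A)$ is finite if and only if the nullity of $A$ is at most $p$.

b: $\pi(W)$ is finite if and only if the zeros of $W$ can be covered by $p$ rows together with $p$ columns.

**Proof:** a: Suppose the nullity exceeds $p$. Take any $Z$ of rank $p$, and $a\ne0$ with $a'Z=0$. For each placement there is a $b\ne0$ with $\tilde\Omega b=0$ and $Zb=0$. Choose a vector $e$ that is orthogonal to none of these finitely many $b$. Theorem 1 applies with $E=ae'$, $M=ab'$, and arbitrary $c$. The converse is in theorem 3.

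b: If there is no such cover, every placement has a zero in a cell $(i,j)$ with $i>p$ and $j>p$. Take $Z=\operatorname{diag}(I_p,0)$, let $E$ consist of ones, and let $M$ be the indicator of that cell. Again $c$ is arbitrary. If there is a cover, then some placement dominates a positive multiple of the pattern that is zero in the first $p$ rows and columns and one elsewhere. That pattern has a finite price by theorem 6. Q.E.D.

## 4: Weight matrices

Let $A$ have nullity $t\le p$. Write $s_j(\Omega)$ for the average of the principal minors of order $j$ of $\Omega$, with $s_0=1$. This is the $j$-th elementary symmetric mean of the eigenvalues. Because $\operatorname{rank}(\Omega)\ge k$ we can define
$$\rho(\Omega)=s_{k-1}(\Omega)/s_k(\Omega).$$
The same ratio occurs as the finite S-transform of Arizmendi et al. (2024). If $A$ is a projector, then $s_j=\binom{m-t}{j}/\binom mj$ and $\rho=q/(q-t)$.

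We use an averaging identity of the kind given by Marcus et al. (2022). If $D$ is $m\times j$ and $D'D=I$, the Cauchy–Binet formula gives
$$\det(D'\tilde\Omega D)=\sum_{|I|=|J|=j}\det D_I\,\det D_J\,\det\tilde\Omega_{IJ}.$$
Averaging over the signs in $Q$ removes the terms with $I\ne J$. Averaging over the permutations then gives $s_j(\Omega)$, because $\sum(\det D_I)^2=1$.

Now let $B$ be $m\times k$ with $B'B=I$, and put $C=B'\tilde\Omega B$. The adjugate of $C$ is positive semidefinite. For a unit vector $c$ we have $c'(\operatorname{adj}C)c=\det(D'\tilde\Omega D)$, where $D$ is $B$ times an orthonormal basis for the complement of $c$. Consequently the averages over $Q$ are
$$\operatorname{ave}\,\det C=s_k(\Omega),\qquad\operatorname{ave}\,\operatorname{adj}C=s_{k-1}(\Omega)\,I.\tag{3}$$

**Theorem 3:** Suppose $t\le p$.

a: $\pi(A)\le\rho(\Omega)$.

b: Let $n\ge m$, let $B$ be as above, and let $\eta\ge0$ be such that $B'\tilde\Omega B+\eta I$ is nonsingular for all placements. Then
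$$\pi(A)\ge\min_{\tilde\Omega}\ k^{-1}\operatorname{tr}\,(B'\tilde\Omega B+\eta I)^{-1}.$$

c: If $n\ge m$, $A$ is diagonal, and $p=1$ or $p=m-1$, then $\pi(A)=\rho(\Omega)$.

**Proof:** a: Let $B$ contain eigenvectors for the $k$ smallest eigenvalues of $Y'Y$, so that $\|YB\|^2=\tau$. Whenever $C$ is nonsingular, put
$$X=Y-YBC^{-1}B'\tilde\Omega .$$
Then $XB=0$, so $\operatorname{rank}(X)\le p$, and the loss is $\operatorname{tr}YBC^{-1}B'Y'$. As in the volume sampling of Deshpande et al., draw $Q$ with probability proportional to $\det C$. The expected loss is at most
$$\frac{\operatorname{ave}\,\operatorname{tr}YB(\operatorname{adj}C)B'Y'}{\operatorname{ave}\,\det C}=\rho(\Omega)\,\tau ,$$
since the singular $C$ add nonnegative terms to the numerator. Some placement does at least as well.

b: Take $(H\mid B)$ orthogonal, and take an $n\times m$ matrix $(G_1\mid G_2)$ with orthonormal columns, partitioned in the same way. With $R=(C+\eta I)^{-1}$, put
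$$Z=G_1H',\qquad E=G_2B',\qquad M=G_2RB'.$$
Then $\|E\|^2=k$, $\langle M,E\rangle=\operatorname{tr}R$, and $\langle M,M\tilde\Omega\rangle=\operatorname{tr}RCR\le\operatorname{tr}R$. Apply theorem 1.

c: Let $B$ span the vectors with zero sum if $p=1$, and the constant vectors if $p=m-1$. Both spaces are invariant under permutations, so $C$ has the same eigenvalues for all placements. By (3), $\det C=s_k>0$ and $\operatorname{tr}C^{-1}=k\rho(\Omega)$. Now use b with $\eta=0$. Q.E.D.

## 5: Lower bound

The bound $\rho$ ignores the eigenvectors of $A$, and it comes from an average over placements. One might expect the best placement to do much better. In the range described below it does not.

**Theorem 4:** Fix $\gamma>0$ and $\kappa\ge1$. Consider any sequence of problems with $m\to\infty$, $n\ge m$, $p-t\ge\gamma m$, and $k/\log m\to\infty$, in which the nonzero eigenvalues of $A$ differ by at most a factor $\kappa$. Then
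$$\pi(A)/\rho(A^+)\to1 .$$

**Proof:** Both $\pi$ and $\rho$ are proportional to the scale of $A$, so we may assume that the nonzero eigenvalues of $\Omega$ are in $[1,\kappa]$. Fix $0<\eta\le1$. We first compare $\rho(\Omega)$ with $\rho(\Omega+\eta I)$, and then find a matrix $B$ for theorem 3b.

Let $\chi(x)=\det(\Omega-xI)$, and let $\xi_1,\dots,\xi_k$ be the zeros of its $p$-th derivative. They are real and nonnegative. From
$$\chi^{(j)}(x)=(-1)^jj!\binom mj s_{m-j}(\Omega-xI)$$
we obtain, as in Arizmendi et al.,
$$\rho(\Omega+yI)=\frac1k\sum_{i=1}^k\frac1{\xi_i+y}\qquad(y\ge0).\tag{4}$$

We bound the $\xi_i$ by the barrier argument of Marcus et al. Let $g$ be a polynomial of degree at least two with only real zeros $\lambda_i$. For $x<\min\lambda_i$ put $\Phi_g(x)=\sum(\lambda_i-x)^{-1}$ and $\delta=1/\Phi_g(x)$. Then $x+\delta$ is still to the left of the zeros of $g$, and thus of those of its derivative $g'$. The numbers $a_i=\delta/(\lambda_i-x-\delta)$ satisfy $\sum a_i/(1+a_i)=1$. Cauchy–Schwarz gives $(\sum a_i)^2\le\sum a_i(1+a_i)$, and so
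$$\delta\,\Phi_{g'}(x+\delta)=\frac{(\sum a_i)^2-\sum a_i^2}{\sum a_i}\le1 .$$
Thus we can repeat the step with $g'$, and the step length does not decrease.

Start with $g=\chi$ at $x=-b$, where $b=(p-t)/2m$. Here $\Phi_\chi(-b)\le t/b+m=(p+t)/2b$. After $p$ steps we find
$$\min\xi_i\ge-b+\frac{2pb}{p+t}=\frac{(p-t)^2}{2m(p+t)}\ge\frac{\gamma^2}{4}.$$
With (4) this gives
$$\rho(\Omega)\le(1+4\eta/\gamma^2)\,\rho(\Omega+\eta I).\tag{5}$$

Now let $B$ be the first $k$ columns of a uniformly distributed rotation of order $m$. Put
$$C_\eta=B'(\Omega+\eta I)B,\qquad F(B)=k^{-1}\operatorname{tr}C_\eta^{-1}.$$
The eigenvalues of $C_\eta$ are in $[\eta,\kappa+1]$. Therefore $F$ has Lipschitz constant at most $2(\kappa+1)\eta^{-2}k^{-1/2}$.

We use the concentration inequality on $SO(m)$, $m\ge3$ (Meckes, 2019, theorem 5.17). It states that a function with Lipschitz constant $L$ in our norm differs from its mean by $\varepsilon$ or more with probability at most $2\exp(-c\,m\varepsilon^2/L^2)$, where $c>0$ is an absolute constant. For fixed $\varepsilon>0$ it gives
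$$\beta=\Pr\{|F-\mathbb EF|\ge\varepsilon\}\le2\exp(-c_1mk),$$
with $c_1>0$ depending only on $\varepsilon,\eta,\kappa$.

Since $k<m$, the matrix $Q'B$ has the same distribution as $B$ for every $Q$. Applying (3) to $\Omega+\eta I$, we find
$$\rho(\Omega+\eta I)=\frac{\mathbb E(F\det C_\eta)}{\mathbb E\det C_\eta}\le\mathbb EF+\varepsilon+\frac1\eta\Big(\frac{\kappa+1}\eta\Big)^k\beta .\tag{6}$$
The last term tends to zero. Also $2^mm!\,\beta\to0$, because $k/\log m\to\infty$. For large $m$ there is consequently a single $B$ with $F(Q'B)\ge\mathbb EF-\varepsilon$ for all $Q$. Theorem 3b yields
$$\pi(A)\ge\rho(\Omega+\eta I)-2\varepsilon-o(1).$$
The equality in (6) shows that $\rho(\Omega+\eta I)\ge1/(\kappa+1)$. Letting $\varepsilon\to0$ and using (5), we get
$$\liminf\,\pi(A)/\rho(\Omega)\ge(1+4\eta/\gamma^2)^{-1}.$$
Finally let $\eta\to0$, and combine with theorem 3a. Q.E.D.

## 6: Variance patterns

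With cell variances each row has its own weight matrix, but all rows must share one column permutation. The distribution used in theorem 3 depends on the weights, so we need a different one.

For a nonnegative vector $d$ with at least $q$ elements, let $\mu(d)$ be the average of its $q$ smallest elements. As a minimum of linear functions, $\mu$ is concave. If $w_1,\dots,w_n$ are the rows of $W$, define
$$h(W)=\mu\big(\mu(w_1),\dots,\mu(w_n)\big).$$
For a $p$-dimensional subspace $S$ of $\mathbf R^m$ and a vector $e\perp S$, let
$$f(e,d)=\inf\{\ell(z,\operatorname{diag}d)\mid z\in e+S\}.$$
We write $f(e,T)$ if $d$ is zero on the index set $T$ and one elsewhere.

**Theorem 5:** a: There is a random permutation $d\mapsto\tilde d$, with a distribution depending only on $S$, such that
$$\mathbb Ef(e,\tilde d)\le\|e\|^2/\mu(d)$$
for all $e\perp S$ and all $d\ge0$ with $\mu(d)>0$ whose first $p$ elements are its $p$ smallest, in any order.

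b: For each $e\perp S$ there is an ordering of the coordinates such that $f(e,d)\le\|e\|^2/\mu(d)$ for all positive $d$ that are nondecreasing in this ordering.

**Proof:** Suppose that $d_{j_1}\le\dots\le d_{j_m}$ and $\mu=\mu(d)>0$. For $t=0,\dots,p$ put $T_t=\{j_1,\dots,j_t\}$ and $a_t=d_{j_{t+1}}-d_{j_t}$, with $d_{j_0}=0$. Then $d\ge\sum a_t\mathbf 1_{T_t^c}$ and $\sum a_t(q-t)=q\mu$. The numbers $\theta_t=a_t(q-t)/q\mu$ add up to one, and $e+S$ is affine. So (2) gives
$$f(e,d)\le\frac1\mu\sum_{t:\,a_t>0}\theta_t\,\frac{q-t}q\,f(e,T_t).$$
The $\theta_t$ depend only on the ordered values of $d$. It is therefore enough to obtain
$$f(e,T_t)\le\frac q{q-t}\|e\|^2\qquad(t=0,\dots,p),\tag{7}$$
in expectation for a, and for a single chain of sets for b.

a: We use the distribution of Cortinovis and Kressner (2024). Let $B$ be an orthonormal basis for $S^\perp$. Let $B_{-T}$ be $B$ without the rows in $T$, and put $C_T=B_{-T}'B_{-T}$. Draw a set $J$ of $p$ indices with probability $(\det B_{-J})^2$. Put the first $p$ elements of $d$ on $J$ in uniformly random order, and put the others on the complement in their given order.

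Break ties in $d$ beforehand, giving priority to the first $p$ elements. Then the set $T_t$ belonging to $\tilde d$ is a uniformly chosen $t$-subset of $J$. By Cauchy–Binet it equals $T$ with probability $\det C_T/\binom pt$.

If $C_T$ is nonsingular, the vector $z=\operatorname{diag}(\mathbf 1_{T^c})BC_T^{-1}B'e$ is in $e+S$. Hence $f(e,T)\le e'BC_T^{-1}B'e$, and
$$\mathbb Ef(e,T_t)\le\frac{\sum_{|T|=t}e'B(\operatorname{adj}C_T)B'e}{\sum_{|T|=t}\det C_T}=\frac q{q-t}\|e\|^2 .$$
The equality is (3) for a diagonal projector of nullity $t$.

b: We use the greedy step of Osinsky (2023). Suppose that $T_t$ has been chosen, with $t<p$. Let $z$ be the shortest vector in $e+S$ that vanishes on $T_t$. Let $\Pi$ be the orthogonal projector on the vectors in $S$ that vanish on $T_t$. Then $\Pi z=0$ and $\operatorname{tr}\Pi\ge p-t$. Thus there is a $j\notin T_t$ with $\Pi_{jj}>0$ and $z_j^2/\Pi_{jj}\le\|z\|^2/(p-t)$.

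Subtract $z_j/\Pi_{jj}$ times column $j$ of $\Pi$ from $z$. The result is in $e+S$, it vanishes on $T_{t+1}=T_t\cup\{j\}$, and its squared length is at most $\|z\|^2(q-t)/(q-t-1)$. Starting from $z=e$, these factors telescope to (7). Order the coordinates outside $T_p$ arbitrarily. Q.E.D.

**Theorem 6:** Suppose that in each row of $W$ the first $p$ elements are the $p$ smallest, and that $h(W)>0$. Then $\pi(W)\le1/h(W)$.

**Proof:** Order the rows of $W$ so that the $r_i=\mu(w_i)$ are nondecreasing. Apply theorem 5a in $\mathbf R^n$, with $d=r$ and with $S$ spanned by $p$ leading left singular vectors of $Y$. Summing over the columns of $Y$, we find a placement of the rows of $W$, and a matrix of rank at most $p$ with rows $x_i$, such that
$$\sum_{i:\,\tilde r_i>0}\|y_i-x_i\|^2/\tilde r_i\le\tau/h(W),$$
while $x_i=y_i$ if $\tilde r_i=0$.

Now let $S$ be a $p$-dimensional subspace of $\mathbf R^m$ containing all $x_i$. The component $e_i$ of $y_i$ orthogonal to $S$ satisfies $\|e_i\|\le\|y_i-x_i\|$. Rows with $\tilde r_i=0$ are in $S$ and cost nothing. To the other rows apply theorem 5a, with one common random permutation of the columns. The expected loss of the best fit with rows in $S$ is at most $\sum\|e_i\|^2/\tilde r_i\le\tau/h(W)$. Q.E.D.

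For patterns of zeros and ones, this covers any set of exact cells within $p$ columns, together with up to $p$ completely exact rows. The condition on the rows cannot simply be dropped. If $n=m>2p$ and $W$ is zero on the diagonal and one elsewhere, then $h(W)=h(W')=p/q$, but $\pi(W)=\infty$ by theorem 2.

## 7: Dual derivation

If $m=p+1$ the rank constraint is a single relation $Xx=0$, and we can treat all patterns. The difficulty is that the best relation depends on the placement, while a good placement depends on the relation. The placement jumps when $x$ varies, but sorted values move continuously. This allows a fixed point argument.

**Theorem 7:** If $m=p+1$, then $\pi(W)\le1/h(W')$ for every $W$ with $h(W')>0$.

**Proof:** Suppose first that all $w_{ij}$ are positive. Let $Y$ have rank $m$, and let $v$ be a unit right singular vector for its smallest singular value. Put $e=Yv$ and $S=\{Yb\mid b'v=0\}$. Then $\dim S=p$, $e\perp S$ and $\|e\|^2=\tau$. Order the rows of $Y$ according to theorem 5b, applied in $\mathbf R^n$. For every positive nondecreasing $d$ we then have
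$$\min_{b'v=1}\ \sum_i(Yb)_i^2/d_i\le\tau/\mu(d).\tag{8}$$
The minimizer $b(d)$ is the multiple of $(Y'(\operatorname{diag}d)^{-1}Y)^{-1}v$ with $b'v=1$. It is continuous in $d$, and $\|b(d)\|\ge1$.

Let $c_j$ be the value of $\mu$ at column $j$ of $W$, and order the columns of $W$ so that $c_1\le\dots\le c_m$. Since $m=q$, the average of the $c_j$ is $h(W')$.

For a unit vector $x$ let $g(x)$ contain the squares $x_j^2$ in nondecreasing order. Let $d(x)$ contain the elements of $Wg(x)$ in nondecreasing order. Both are continuous in $x$, and $d(x)$ is positive. By the concavity of $\mu$, and Chebyshev's inequality for similarly ordered sequences,
$$\mu(d(x))\ge\sum_jg_j(x)\,c_j\ge h(W').\tag{9}$$

The map
$$x\mapsto b(d(x))/\|b(d(x))\|$$
is continuous, and it takes the closed hemisphere $\{x\mid\|x\|=1,\ x'v\ge0\}$ into itself. By Brouwer's theorem it has a fixed point $x$. Write $d=d(x)$. From (8), (9), and $\|b(d)\|\ge1$ we get
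$$\sum_i(Yx)_i^2/d_i\le\tau/h(W').$$

The two sortings at this $x$ define a placement $\tilde W$ with $d_i=\sum_j\tilde w_{ij}x_j^2$. Make the usual weighted projection of each row on the relation, i.e. put $X=Y-\Delta$ with
$$\Delta_{ij}=\tilde w_{ij}\,x_j\,(Yx)_i/d_i .$$
Then $Xx=0$, so $\operatorname{rank}(X)\le p$. The loss is $\sum\Delta_{ij}^2/\tilde w_{ij}=\sum_i(Yx)_i^2/d_i\le\tau/h(W')$.

For general $W$ we pass to the limit, as De Leeuw does. Add $\eta>0$ to all variances, which increases $h(W')$. Along some sequence $\eta\to0$ the placement found above is the same. The matrices $X$ are bounded, so they have a limit point, again of rank at most $p$. By lower semicontinuity of $\ell$, its loss under this placement of $W$ is at most $\tau/h(W')$. Q.E.D.

## 8: Relationship with subset selection

We now show that theorems 6 and 7 are attained. The prices for column and cross approximation quoted in section 1 are the cases $(t,u)=(p,0)$ and $(p,p)$ of part c. The upper bound in part c also follows by applying Osinsky's argument twice.

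**Theorem 8:** a: If $n=m=q$, then every $W\ne0$ has
$$\pi(W)=q^2\Big/\sum_{i,j}w_{ij}.$$

b: If $m=q$, and every column of $W$ has $t\le p$ zeros in arbitrary positions and ones elsewhere, then $\pi(W)=q/(q-t)$.

c: If $W$ is zero in $t\le p$ columns and $u\le p$ rows, and one elsewhere, then for all $n,m>p$
$$\pi(W)=\frac{q^2}{(q-t)(q-u)}.$$

**Proof:** The upper bounds are theorem 7 for a and b, and theorem 6 for c.

For the lower bounds, let $\nu$ be $n$ or $m$. Let $S_\nu\subset\mathbf R^\nu$ be the $p$-dimensional space of vectors that have zero sum and vanish beyond the first $q$ coordinates. Let $e_\nu$ be one in the first $q$ coordinates and $\eta>0$ in the others, so that $\|e_\nu\|^2\to q$ as $\eta\to0$.

For an index set $T$ with $|T|\le p$, define $a_T$ as follows. If $T\subset\{1,\dots,q\}$, it is the indicator of $\{1,\dots,q\}$. Otherwise it is the unit vector at some $j\in T$ with $j>q$. In both cases
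$$a_T\perp S_\nu,\qquad a_T'e_\nu\ne0,\qquad(a_T'e_\nu)^2\ge\frac{q^2}{q-|T|}\sum_{j\notin T}(a_T)_j^2 .\tag{10}$$

For c, take $Z$ with column space $S_n$ and row space $S_m$, and take $E=e_ne_m'$. For a placement with zero rows $U$ and zero columns $T$, take $M=a_Ua_T'$. By (10) and theorem 1,
$$\pi(W)\ge\frac{q^4}{(q-t)(q-u)\,\|e_n\|^2\|e_m\|^2},$$
and we let $\eta\to0$.

For a, take the same $Z$, and let both $E$ and $M$ consist of ones. For every placement $\langle M,E\rangle=\|E\|^2=q^2$ and $\langle M,\tilde\Sigma M\rangle=\sum w_{ij}$. Theorem 1 gives the result.

For b, let the first $p$ columns of $Z$ be a basis for $S_n$, and let its last column be zero. Let $E$ and $M$ vanish outside the last column, where they are $e_n$ and $a_T$. Here $T$ is the set of zeros in the last column of the placement. Then $\pi(W)\ge q^2/((q-t)\|e_n\|^2)$, and again we let $\eta\to0$. Q.E.D.

Part a has a consequence that does not mention weights. Let $\mathcal F$ be any nonempty set of cells of a $q\times q$ array, and let $Y$ be a real $q\times q$ matrix with smallest singular value $\psi$. After a permutation of its rows and columns, $Y$ can be made singular by a perturbation $\Delta$ that vanishes outside $\mathcal F$ and satisfies
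$$\|\Delta\|\le\frac q{\sqrt{|\mathcal F|}}\ \psi .$$
For no $\mathcal F$ can the constant be lowered. It is $\sqrt q$ if only the diagonal may be changed, and less than $\sqrt2$ if the upper triangle, including the diagonal, may be changed.

## 9: Further results

We have not determined $\pi(A)$ exactly for general $A$ at finite $m$. If $n$ and $m$ both exceed $p+1$, theorem 2 decides whether $\pi(W)$ is finite, but we do not have its value for general $W$. The proof of theorem 7 is not constructive, and we do not know whether a placement attaining its bound can be found in polynomial time.

## References:

O. Arizmendi, K. Fujie, D. Perales & Y. Ueda: S-transform in finite free probability.
arXiv:2408.09337, 2024.

A. Cortinovis & D. Kressner: Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation.
arXiv:2412.13992, 2024.

J. de Leeuw: Principal component analysis with a singular weight matrix.
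Report RR-85-18, 1985.

J.W. Demmel: The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems.
SIAM Journal on Numerical Analysis, 24, 1987.

A. Deshpande, L. Rademacher, S. Vempala & G. Wang: Matrix approximation and projective clustering via volume sampling.
Theory of Computing, 2, 2006.

E.N. Epperly, D. Kressner & Y. Nakatsukasa: Randomized algorithms in numerical linear algebra for scientific computing.
arXiv:2610.38157, 2026.

G.H. Golub, A. Hoffman & G.W. Stewart: A generalization of the Eckart–Young–Mirsky matrix approximation theorem.
Linear Algebra and its Applications, 88/89, 1987.

A.W. Marcus, D.A. Spielman & N. Srivastava: Finite free convolutions of polynomials.
Probability Theory and Related Fields, 182, 2022.

E.S. Meckes: The random matrix theory of the classical compact groups.
Cambridge, Cambridge University Press, 2019.

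A.I. Osinsky: Close to optimal column approximations with a single SVD.
arXiv:2308.09068, 2023.

N.L. Zamarashkin & A.I. Osinsky: On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm.
Doklady Mathematics, 97, 2018.
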